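# Partially adaptive treatment strategies can be chaotic: exponential sample sizes on an open set of laws

Claude

*Autonomous unpublished manuscript*

## Abstract

A partially adaptive treatment strategy (PATS) bases each of $K$ treatment decisions on only some of the effect modifiers, and is defined by backward induction. Talbot, Moodie and Diorio suggested that its parameters might be estimated more precisely than those of a fully adaptive strategy. We show that they can require exponentially more patients, and not only at exceptional laws.

We consider Markov models with Gaussian outcome noise, one continuous tailoring variable, correctly specified linear blips and known treatment probabilities. Let $\rho<1$ bound the persistence of the covariates and $\kappa$ the size of the omitted interactions. The fully adaptive strategy can be estimated with a number of patients polynomial in $K$, and so can the PATS if $\rho+\kappa<1$. If $\rho+\kappa>1$, a number of order $\Lambda^{2K}$ suffices for every $\Lambda>\rho+\kappa$. This base is sharp. For every smaller $\Lambda$ we construct a ball of laws, with radius independent of $K$, on which every estimator using $\Lambda^{2K}$ patients misses a fixed accuracy as $K\to\infty$, at almost every value of the last treatment's main effect.

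The cause is chaos in the backward induction. On another ball of laws, for almost every such value, no estimator with a subexponential sample size reproduces the PATS decisions appreciably better than a rule that ignores the data. In a linear model with one three-way interaction, the recursion is the logistic map. Its information bound is almost always either bounded or exponential in $K$, and the second case has positive measure. These results concern estimation of the PATS. They are not lower bounds on regret.

## 1 Introduction

An adaptive treatment strategy (ATS) recommends a treatment at each of several time-points on the basis of a patient's history. G-estimation (Robins, 2004) and dynamic weighted ordinary least squares (Wallace and Moodie, 2015) estimate the optimal ATS through its blips, the effects of each treatment when later treatments are chosen optimally. Both need a blip model that contains every effect modifier, although a clinician may wish to use only a few.

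Talbot, Moodie and Diorio (2021) therefore defined the optimal partially adaptive treatment strategy (PATS). Starting from the last time-point, one averages the treatment effect over the non-tailoring covariates and treats when this average is positive. They proposed double robust estimators of the averaged blips for any number $K$ of time-points. They also asked whether dropping tailoring variables improves precision, since it leaves fewer parameters to estimate.

Several difficulties with backward induction are known. Estimators of an ATS are non-regular at the exceptional laws where a blip vanishes with positive probability (Robins, 2004; Chakraborty, Laber and Zhao, 2013). With restricted rules, backward induction need not find the best strategy in the class (Sakaguchi, 2021), and the related method of approximate policy iteration can cycle (Russo, 2020).

The closest work comes from reinforcement learning, where the PATS recursion is an instance of policy search by dynamic programming (Bagnell et al, 2003). Krishnamurthy, Li and Sekhari (2025) showed that this algorithm can amplify adversarial optimization errors exponentially on a specially constructed model. Their bound concerns one algorithm. Wang, Foster and Kakade (2021) gave exponential lower bounds for all estimators of a policy's value under linear models, but at a least favorable law. Neither result excludes good behavior at almost every law.

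Chaos has also been discussed. Fox and Tishby (2015) observed period doubling in a different optimization scheme for memoryless policies and conjectured that larger systems could be chaotic. Wang, Herbert and Gao (2023) studied policy optimization when the controlled system is itself chaotic.

In this paper, we determine how fast the sample size needed for a PATS can grow with $K$ in a class of Markov models with linear blips. The base of the exponential is the sum of two interpretable constants. It is approached on open sets of laws, where the lower bound applies to every estimator at almost every law. In our examples the covariates forget their past geometrically, ties have probability zero, and the optimal ATS needs only polynomially many patients. The instability comes entirely from omitting an effect modifier. We know of no earlier lower bound of this kind for treatment strategies.

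Section 2 gives the model and an estimator. Section 3 presents the upper and lower bounds. Section 4 examines two simple randomized trials, and Section 5 discusses the scope of the results. Longer proofs are in the appendices.

## 2 Notation and review of partially adaptive treatment strategies

### 2.1 Notation

At time $j=1,\dots,K$ we observe covariates $X_j=(V_j,W_j)$, a treatment $A_j\in\{0,1\}$ and an interim outcome $Y_j$. The final outcome is $Y=\sum_jY_j$, and larger values are better. Only $V_j\in[-1,1]$ is used for tailoring. The data are $n$ independent trajectories, and we assume consistency and sequential exchangeability.

We write $x=(v,w)$, $\|\cdot\|$ for the supremum norm, and $\operatorname{osc}(f)=\sup f-\inf f$. Throughout, $B\ge2$ is a constant that does not depend on $K$.

**(A.1) Markov structure.** Given the past, $A_j$ is Bernoulli with known probability $\pi_j(X_j)\in[1/B,1-1/B]$, and the law of $X_{j+1}$ depends only on $(X_j,A_j)$. Moreover, $Y_j=r_j(X_j,A_j)+\xi_j$ with $\|r_j\|\le B$. The $\xi_j$ are independent standard normal variables, independent of all covariates and treatments.

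Let $T_ju(x,a)=\mathbb E\{u(X_j)\mid X_{j-1}=x,A_{j-1}=a\}$. Under (A.1), the definition in Equations (1) and (2) of Talbot et al (2021) becomes the following recursion, started at $Q_K=r_K$:

$$
\begin{aligned}
\gamma_j^\dagger(x)&=Q_j(x,1)-Q_j(x,0), & \gamma_j^*(v)&=\mathbb E\{\gamma_j^\dagger(X_j)\mid V_j=v\},\\
d_j(v)&=1\{\gamma_j^*(v)>0\}, & u_j(x)&=Q_j\{x,d_j(v)\},\\
Q_{j-1}&=r_{j-1}+T_ju_j .
\end{aligned}\tag{1}
$$

We call $(d_1,\dots,d_K)$ the PATS and $\gamma_j^*$ its blip. The difference $\omega_j=\gamma_j^\dagger-\gamma_j^*$ is the omitted interaction. Replacing $d_j$ by $1\{\gamma_j^\dagger(x)>0\}$ throughout gives the optimal ATS, whose blip we denote by $\gamma_j(x)$.

We use three more assumptions.

**(A.2) Correct blip models.** There are known vectors $\phi_j(x)$ whose first two entries are $1$ and $v$. They have Euclidean norm at most $B$ and satisfy $\mathbb E\{\phi_j(X_j)\phi_j(X_j)^\top\}\succeq I/B$. For every bounded $u$, the treatment contrast of $r_j+T_{j+1}u$ (of $r_K$ when $j=K$) is linear in $\phi_j(x)$, and its conditional mean given $V_j$ is affine in $V_j$. The support of $V_j$ is $[-1,1]$.

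In particular, $\gamma_j^*(v)=\psi_{j0}+\psi_{j1}v$.

**(A.3) Limited persistence.** The conditional laws of $X_j$ given any two values of $(X_{j-1},A_{j-1})$ are within total variation distance $\rho<1$.

**(A.4) Limited omitted interaction.** We have $\psi_{j1}\ge1/B$. For $j\ge2$, given $(X_{j-1},A_{j-1})=(x',a)$, the variable $V_j$ has a Lebesgue density $f_j(v\mid x',a)\le B$, and

$$
2f_j(v\mid x',a)\,|\omega_j(v,w)|\le\kappa\,\psi_{j1}\qquad\text{for all }v,w,x',a .
$$

For example, if $V_j$ is uniform and independent of the past, then $\kappa$ bounds the omitted interaction divided by the slope of the retained one. We put $t_j=\psi_{j0}/\psi_{j1}$, so that the PATS treats when $V_j>-t_j$.

### 2.2 Estimation

The following estimator is a simple relative of the conditional expectation estimators of Talbot et al (2021). Split the patients into $K$ groups of size $\lfloor n/K\rfloor$. For $j=K,\dots,1$, use group $j$ to form the pseudo-outcome

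$$
\tilde Y_j=\sum_{k\ge j}Y_k+\sum_{k>j}(\hat d_k-A_k)\,\hat\gamma_k^\dagger(X_k).\tag{2}
$$

Regress $Z_j=(A_j-\pi_j)\tilde Y_j/\{\pi_j(1-\pi_j)\}$ on $\phi_j(X_j)$ by least squares to obtain $\hat\gamma_j^\dagger$. Regress the fitted values on $(1,V_j)$ to obtain $\hat\gamma_j^*$, and set $\hat d_j=1\{\hat\gamma_j^*>0\}$. A regression with a singular design returns zero. To estimate the ATS, use $\hat d_j=1\{\hat\gamma_j^\dagger>0\}$ instead and report $\hat\gamma_j=\hat\gamma_j^\dagger$.

The pseudo-outcome (2) differs from the one in Talbot et al (2021). Section 4.3 explains why a change is needed.

## 3 Sample size for partially adaptive treatment strategies

### 3.1 An upper bound

**Theorem 1.** *Let $0<\delta\le1$, and use the estimators of Section 2.2.*

*(a) Under (A.1)–(A.3),*

$$
\Pr\Big(\max_j\|\hat\gamma_j-\gamma_j\|>\delta\Big)\le\frac{CK^4}{n\delta^2},\qquad C=C(B,\rho).
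$$

*(b) Under (A.1)–(A.4), for every $\Lambda>\rho+\kappa$,*

$$
\Pr\Big(\max_j\|\hat\gamma_j^*-\gamma_j^*\|>\delta\Big)\le\frac{CK^6\max(1,\Lambda)^{2K}}{n\delta^2},\qquad C=C(B,\rho,\kappa,\Lambda).
$$

The proof is in Appendix A. The intuition is that an error at time $j$ reaches time $j-1$ in two ways. It changes the predicted outcome of patients whose treatment stays the same, and this part is multiplied by at most $\rho$. It also changes the treatment of patients near the cut-off. Under an ATS, those patients have almost no treatment effect, so the change costs little. Under a PATS, only their *average* effect is small. The preceding treatment can select patients whose effect is far from that average, and this contributes the additional factor $\kappa$.

### 3.2 Trials with a prescribed recursion

We now construct randomized trials in which (1) reduces to a one-dimensional map of our choosing. Let $W_j\in\{-1,1\}$, and let $\nu$ be the uniform probability measure on $[-1,1]\times\{-1,1\}$. Choose $b,\tau\in(0,1]$, numbers $\mu_j\in[0,1-b]$ with $\max_j(b\tau+\mu_j)<1$, bounded functions $k_j$, and intercepts $\beta_j$. Define

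$$
z_j(v,w)=\begin{cases}\tau w,&|v|\le b,\\ \mu_j\operatorname{sgn}(v)/(1-b),&|v|>b,\end{cases}
\qquad
\omega_j^0(v,w)=\frac{w\,k_j(v)}{\tau}\,1\{|v|\le b\}.
$$

In the corresponding *carry-over trial*, $X_1\sim\nu$ and the treatments are independent fair coins. Given the past with $A_{j-1}=a$, the covariates $X_j$ have $\nu$-density $p_j^0=1+(2a-1)z_j$. The mean outcomes are

$$
r_j^0(x,a)=a\{\beta_j+v+\omega_j^0(x)\}.
$$

Each $X_j$ has marginal law $\nu$, and its two conditional laws are at total variation distance $b\tau+\mu_j$. The linearity requirements of (A.2) hold with $\phi_j=(1,v,\omega_j^0)$, whose entries are orthogonal under $\nu$.

Write $\sigma_j(u)=2\int z_ju\,d\nu$, which vanishes when $u$ is constant, and put

$$
F_j(t)=\beta_{j-1}+\sigma_j\big[1\{v>-t\}(v+t+\omega_j^0)\big].\tag{3}
$$

**Lemma 1.** *In a carry-over trial, $\gamma_j^*(v)=t_j+v$, where $t_K=\beta_K$ and $t_{j-1}=F_j(t_j)$. For $|t|\le b$,*

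$$
F_j(t)=\beta_{j-1}+\mu_j\Big(t+\frac{1+b}{2}\Big)+\int_{-t}^{b}k_j(v)\,dv.\tag{4}
$$

*Proof.* We have $T_ju(x,a)=\text{const}+a\sigma_j(u)$. Hence $Q_j(x,a)=\text{const}+a(t_j+v+\omega_j^0)$, with $t_K=\beta_K$ and $t_{j-1}=\beta_{j-1}+\sigma_j(u_j)$. Since $\omega_j^0$ has conditional mean zero given $V_j$, we get $\gamma_j^*(v)=t_j+v$ and then $t_{j-1}=F_j(t_j)$. In (3), the region $|v|\le b$ contributes the integral in (4), the region $v>b$ contributes the term in $\mu_j$, and the region $v<-b$ contributes nothing. ∎

### 3.3 A lower bound at almost every law

For a given carry-over trial, let $\mathcal U(\varepsilon)$ be the following ball of laws on the same sample space. Its members satisfy (A.1) and (A.2), and their mean outcomes $r_j$, treatment probabilities $\pi_j$, and initial and transition $\nu$-densities $p_j$ all differ from those of the trial by less than $\varepsilon$ in supremum norm. Such laws may be confounded and may be perturbed differently at each time-point.

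For a law $P$, let $P_s$ be the law obtained by adding $sA_K$ to $Y_K$. We prove bounds for every $P$ in the ball and almost every $s$, in the spirit of prevalence (Hunt, Sauer and Yorke, 1992). Estimators may be randomized and may know $P$, so that $s$ is the only unknown.

**Theorem 2.** *Let $0<\rho<1$, $\kappa>0$ and $1<\Lambda<\rho+\kappa$. There are positive constants $B,C,\varepsilon,\delta$, and a carry-over trial for each $K\ge2$, such that the trial belongs to $\mathcal U(\varepsilon)$ and the following hold for every $P\in\mathcal U(\varepsilon)$.*

*(a) Every $P_s$ with $|s|\le\varepsilon$ satisfies (A.1)–(A.4).*

*(b) For every $n$ and every estimator of the PATS blips,*

$$
\int_{-\varepsilon}^{\varepsilon}P_s^n\Big(\max_j\|\hat\gamma_j^*-\gamma_j^*\|\le\delta\Big)\,ds\le C\sqrt n\,\Lambda^{-K}.
$$

*(c) The parameter $t_1$ is a Lipschitz function of $s\in[-\varepsilon,\varepsilon]$. At almost every $s$, its Cramér–Rao bound per patient in the model $\{P_s\}$ is at least $\Lambda^{2K}/C$.*

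To interpret (b), choose any law in the ball for each $K$, and any estimators using $n_K\le\Lambda_1^{2K}$ patients, where $\Lambda_1<\Lambda$. The bounds are summable in $K$. Thus, for almost every $s$, the probability of reaching accuracy $\delta$ tends to zero.

The base $\rho+\kappa$ in Theorem 1(b) therefore cannot be replaced by a smaller one valid for all $B$, even if we change the estimator and discard a null set of laws. At the same laws, Theorem 1(a) estimates the ATS with $O(K^4)$ patients. Any $\kappa>0$ permits this separation when the covariates are persistent enough.

The construction alternates two operations. Most steps stretch differences between cut-offs by nearly $\rho+\kappa$. An occasional step folds the cut-offs back into a short interval, so that they never leave the region where stretching occurs. Appendix B shows that both operations survive perturbation, and Appendix C completes the proof.

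## 4 Examples

### 4.1 Scenarios

The accuracy $\delta$ in Theorem 2 may be small. We now show that errors can be large, and that chaos occurs in simple models.

In both scenarios, the $V_j$ are independent and uniform on $[-1,1]$, treatments are fair coins, and $W_1$ is a fair sign. For $j\ge2$, $W_j$ equals $2A_{j-1}-1$ with probability $3/4$. One may think of $W_j$ as a side effect of the preceding treatment. These are carry-over trials with $b=1$, $\tau=1/2$ and $\mu_j=0$, so (A.3) holds with $\rho=1/2$.

**Scenario 1.** The omitted interaction changes sign at the median of $V_j$. For $1<\lambda\le2$,

$$
Y_j=A_j\{\beta_j+V_j+2\lambda W_j\operatorname{sgn}(V_j)\}+\xi_j,\qquad \beta_j=-\lambda/2\quad(j<K).
$$

For $|\beta_K|\le1$, Lemma 1 gives the tent map $t_{j-1}=\lambda(1/2-|t_j|)$.

**Scenario 2.** The omitted interaction is a product term. For $0<\theta<2$,

$$
Y_j=A_j(\beta_j+V_j+8V_jW_j)+\xi_j,\qquad \beta_K=\theta/2,\quad\beta_j=\theta/2-2\quad(j<K).
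$$

Lemma 1 gives $2t_{j-1}=q_\theta(2t_j)$, where $q_\theta(y)=\theta-y^2$ is the logistic map in its quadratic form. This map sends $[-\theta,\theta]$ into itself, so $|t_j|<1$ at all times.

### 4.2 Results

We measure the error of an estimated rule by

$$
\mathrm{Err}_j=\Pr\{\hat d_j(V_j)\ne d_j(V_j)\mid\text{data}\},
$$

the proportion of new patients who would receive the wrong PATS recommendation. With $\lambda=2$, the bounds are explicit.

**Proposition 3.** *Consider Scenario 1 with $\lambda=2$ and only $\beta_K\in[-1,1]$ unknown. Fix $0\le m<K$, divide $[-1,1]$ into $2^m$ equal intervals, and let $\beta_K$ be uniform on any one of them. Expectations below average over $\beta_K$ and the data.*

*(a) Every estimator satisfies*

$$
\mathbb E(\mathrm{Err}_{K-m})\ge\frac14-\frac{\sqrt n}{4\sqrt\pi\,2^m}.
$$

*The rule $1\{v>0\}$, which uses no data, has expected error exactly $1/4$.*

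*(b) If $n\le4^m$ and $K-m\ge180$, every estimator of the mean outcome under the PATS has mean squared error at least $(K-m)/3600$.*

For instance, with 10,000 patients and eleven time-points, every method errs on average for at least 23.6% of first decisions, against 25% without data. The next result shows that this failure survives perturbation of the law.

**Theorem 4.** *For every $\eta\in(0,1/4)$ there are $\lambda\in(1,2)$ and $\varepsilon,C>0$ with the following property. Let $K\ge2$, and let $\mathcal U(\varepsilon)$ be centered at Scenario 1 with $\beta_K=-\lambda/2$. For every $P\in\mathcal U(\varepsilon)$, every $n$ and every estimator of the rules,*

$$
\int_{-\varepsilon}^{\varepsilon}P_s^n\Big(\frac1K\sum_j\mathrm{Err}_j\le\frac14-\eta\Big)\,ds\le C\sqrt n\,e^{-\eta^2K/16}.
$$

*Using $1\{v>0\}$ at every time gives average error at most $1/4+\eta$, except on a set of $s$ of measure at most $Ce^{-\eta^2K/16}$.*

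Both results are proved in Appendix D.

For Scenario 2, consider the model in which the $K$ intercepts are free parameters and everything else is known. Let $\mathcal V_K(\theta)$ be the Cramér–Rao bound per patient for $\psi_{10}$, evaluated at the intercepts given above. Known theorems on the quadratic family yield a classification for almost every $\theta$ (Appendix E).

**Theorem 5.** *In Scenario 2 there are disjoint sets $\mathcal R,\mathcal E\subset(0,2)$ whose union has full Lebesgue measure, such that:*

*(a) $\mathcal R$ is open and dense, and $\sup_K\mathcal V_K(\theta)<\infty$ for $\theta\in\mathcal R$;*

*(b) $\mathcal E$ has positive measure, and $\liminf_{K\to\infty}K^{-1}\log\mathcal V_K(\theta)>0$ for $\theta\in\mathcal E$.*

### 4.3 Two further observations

*The choice of pseudo-outcome.* In the 2021 version of Talbot et al, the pseudo-outcome adds back the averaged blip $\gamma_k^*$, where (2) adds back $\gamma_k^\dagger$. Their identification argument conditions on the later tailoring variables inside an expectation given the earlier history. This step can fail when those variables do not contain that history.

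For example, take Scenario 1 with $\lambda=2$, $K=2$ and $\beta_2=0$. Then $\gamma_1^*(v)=v+1$, so the PATS treats almost everyone at the first time-point. With the true second-stage blips, their pseudo-outcome is $Y_1+\xi_2+\max(V_2,0)$. Its averaged treatment contrast is $v-1$, which recommends treating no one. All our results concern the parameter they define.

*Tailoring on past treatments.* It is common to require that later rules retain earlier treatments and tailoring variables (van der Laan and Luedtke, 2015). Under confounding, this does not stabilize the PATS.

To see this, add independent fair signs $U_j$ to the non-tailoring covariates, and write $S_j=2A_j-1$. Keep the $V_j$ independent and uniform. Given the past, let $S_j$ have mean $U_j/2$, and let $W_{j+1}$ have mean $(S_j-2U_j)/3$. Use the outcomes of Section 3.2 with $b=1$ and $\tau=1/3$.

Since $\mathbb E(U_j\mid S_j)=S_j/2$, the sign $W_{j+1}$ is independent of $S_j$, and hence of $(V_1,\dots,V_{j+1},A_1,\dots,A_j)$. The causal effect of $A_j$ on $W_{j+1}$ is the same as in the carry-over trial. The proof of Lemma 1 therefore gives the same recursion (4), even when the rules use all past treatments and tailoring variables.

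## 5 Discussion

A PATS has fewer parameters than an ATS, but it can be exponentially harder to estimate. In the model studied here, $\rho+\kappa<1$ guarantees a polynomial sample size. When $\rho+\kappa>1$, there are open sets of laws on which $n$ patients support a horizon only of order $\log n$. The lower bounds hold when all nuisance functions are known, so they cannot be removed by further robustness to nuisance models.

The conclusions have some limits. The condition $\rho+\kappa>1$ permits chaos but does not imply it at a given law, as Theorem 5 illustrates. We have not determined whether a polynomial sample size suffices when $\rho+\kappa=1$. Our bounds also concern the recursively defined PATS and its mean outcome. They do not prevent a method that maximizes the estimated value directly from finding another strategy that is at least as good. This favors such methods when the horizon is long.

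A continuous tailoring variable is important for the almost-everywhere statements. Suppose instead that $V_j$ takes at most $M$ values, and shift the $K$ main effects by independent uniform variables on $[-\varepsilon,\varepsilon]$. Given the later shifts, each $\gamma_j^*(v)$ is uniform on an interval of length $2\varepsilon$. With probability at least $1-KM\delta/\varepsilon$, all these values exceed $\delta$ in absolute value. The recursion in Appendix A then shows that one-step errors below $(1-\rho)\delta/3$ never change a decision, because the term due to disagreeing rules is absent. Categorizing the tailoring variable changes the target, but makes inverse-polynomial accuracy sufficient at most laws.

Finally, it would be useful to estimate $\rho$ and $\kappa$ from the fitted models. They could warn of instability when tailoring variables are being selected.

## Appendix A - Proof of Theorem 1

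Assumption (A.3) gives $\operatorname{osc}(T_ju)\le\rho\operatorname{osc}(u)$. Consequently $\operatorname{osc}(Q_j)\le2B/(1-\rho)$, for both the PATS and the ATS, and all true blips obey this bound.

Hold the later estimates fixed, and let $\bar Q_j(x,a)=\mathbb E(\tilde Y_j\mid X_j=x,A_j=a)$ for a new patient. Let $\bar\gamma_j^\dagger$ be its treatment contrast, and $\bar\gamma_j^*$ the conditional mean of that contrast given $V_j$. By (2) and the Markov property, $\bar Q_K=r_K$ and

$$
\bar Q_{j-1}=r_{j-1}+T_j\bar u_j,\qquad
\bar u_j(x)=\bar Q_j(x,\hat d_j)+(\hat d_j-\pi_j)(\hat\gamma_j^\dagger-\bar\gamma_j^\dagger).\tag{5}
$$

Call step $j$ *accurate* if $\|\hat\gamma_j^\dagger-\bar\gamma_j^\dagger\|\le\alpha$ and $\|\hat\gamma_j^*-\bar\gamma_j^*\|\le\alpha$. Put $E_j=\operatorname{osc}(\bar Q_j-Q_j)$ and $G_j=E_j+\alpha$, so that $E_K=0$. At an accurate step, both estimated blips are within $G_j$ of their targets.

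**Propagation for the PATS.** Suppose step $j$ is accurate and $G_j<1/B$. Then $\hat\gamma_j^*$ has positive slope. The rules $\hat d_j$ and $d_j$ disagree on an interval on which $\gamma_j^*$ does not change sign and $|\gamma_j^*|\le G_j$. This interval has length at most $G_j/\psi_{j1}$. By (A.4),

$$
\big\|T_j\{(\hat d_j-d_j)\gamma_j^\dagger\}\big\|
\le\frac{G_j}{\psi_{j1}}\Big(\frac{\kappa\psi_{j1}}2+BG_j\Big)
\le\frac\kappa2G_j+B^2G_j^2 .
$$

By (5), $\bar u_j-u_j$ is the sum of $(\bar Q_j-Q_j)(x,\hat d_j)$, of $(\hat d_j-d_j)\gamma_j^\dagger$, and of a term bounded by $\alpha$. Hence

$$
E_{j-1}\le\rho E_j+\kappa G_j+2B^2G_j^2+2\alpha .
$$

Let $\delta_0=\min\{1/(2B),(\Lambda-\rho-\kappa)/(2B^2)\}$. If $G_j\le\delta_0$, it follows that $G_{j-1}\le\Lambda G_j+3\alpha$. We may assume $\delta\le\delta_0$ by enlarging $C$. Choose

$$
\alpha=\frac{\delta}{3K\max(1,\Lambda)^K}.
$$

By induction, $G_j\le3\alpha\sum_{l=0}^{K-j}\Lambda^l\le\delta$ for as long as the steps are accurate.

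**Propagation for the ATS.** At an accurate step, (5) gives $\|\bar u_j-\max_a\bar Q_j\|\le2\alpha$. Also, $\operatorname{osc}(\max_a\bar Q_j-\max_aQ_j)\le E_j$. Thus $E_{j-1}\le\rho E_j+4\alpha$, and $\alpha=(1-\rho)\delta/5$ gives $G_j\le\delta$.

**Probability of an inaccurate step.** Condition on the groups used at times later than $j$, and suppose those steps were accurate. Their estimated blips are then bounded by a constant, so $\mathbb E Z_j^2\le CK^2$.

We have $\mathbb E(Z_j\mid X_j)=\bar\gamma_j^\dagger(X_j)$. Because $\phi_j$ contains $(1,v)$, the second regression equals the regression of $Z_j$ on $(1,V_j)$. By (A.2) and (5), both regressions are correctly specified.

Let $n'=\lfloor n/K\rfloor$; the theorem is trivial if $n<K$. By Chebyshev's inequality, the empirical Gram matrices have eigenvalues at least $1/(2B)$, except with probability $C/n'$. In each regression, the sample mean of the regressors times the true residual has expected squared norm at most $CK^2/n'$. Step $j$ is therefore inaccurate with conditional probability at most $CK^2/(n'\alpha^2)$.

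Summing over the first inaccurate step gives $CK^4/(n\alpha^2)$. The two choices of $\alpha$ prove (a) and (b). ∎

## Appendix B - Perturbations of a carry-over trial

The next lemma is an invariant cone argument of the kind used in hyperbolic dynamics (Katok and Hasselblatt, 1995). Its constants depend only on $b$, $\tau$, bounds on $|\beta_j|$ and $\|k_j\|$, and an upper bound smaller than one on $b\tau+\mu_j$. In part (c) they also depend on positive lower and upper bounds for the $\lambda_j$. They do not depend on $K$.

**Lemma 2.** *For all sufficiently small $\varepsilon$, all $P\in\mathcal U(\varepsilon)$ and all $|s|\le\varepsilon$, the following hold under $P_s$.*

*(a) Uniformly in $j$,*

$$
\psi_{j1}=1+O(\varepsilon),\quad\|\omega_j-\omega_j^0\|=O(\varepsilon),\quad t_K=\beta_K+O(\varepsilon),\quad t_{j-1}=F_j(t_j)+O(\varepsilon).
$$

*(b) For fixed $K$, each $\psi_{j0}$, $\psi_{j1}$ and $t_j$ is Lipschitz in $s$.*

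*(c) Let primes denote quantities under $P_{s'}$, where $|s'|\le\varepsilon$. If $|F_j(t_j)-F_j(t_j')|\ge\lambda_j|t_j-t_j'|$ for $j=2,\dots,K$, then*

$$
|t_1-t_1'|\ge\frac12|s-s'|\prod_{j=2}^K(\lambda_j-C\sqrt\varepsilon).
$$

*Proof.* The marginal $\nu$-density of $X_j$ is within $3\varepsilon$ of one and does not depend on $s$. Let $\Pi_j$ map a bounded function of $X_j$ to its population least squares coefficients on $(1,V_j)$. This linear map is bounded uniformly in $j$, reproduces the coefficients of affine functions, and satisfies $\Pi_j\omega_j^0=O(\varepsilon)$. By (A.2), $(\psi_{j0},\psi_{j1})=\Pi_j\gamma_j^\dagger$.

(a) The total variation coefficient of each transition is at most $b\tau+\mu_j+\varepsilon$, which is bounded away from one. Hence $\operatorname{osc}(u_j)=O(1)$.

Put $c_K=\beta_K+s$ and $c_{j-1}=\beta_{j-1}+\sigma_j(u_j)$. These numbers are $O(1)$. Since $p_j-p_j^0$ integrates to zero and is bounded by $\varepsilon$,

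$$
Q_j(x,a)=\text{const}+a(c_j+v+\omega_j^0)+O(\varepsilon)\tag{6}
$$

uniformly in $(x,a)$. Applying $\Pi_j$ to the contrast gives $(\psi_{j0},\psi_{j1})=(c_j,1)+O(\varepsilon)$. Therefore $t_j=c_j+O(\varepsilon)$ and $\omega_j=\omega_j^0+O(\varepsilon)$. Substituting $a=1\{v>-t_j\}$ in (6) and applying $\sigma_j$ gives $c_{j-1}=F_j(t_j)+O(\varepsilon)$.

(b) We use the exact identities

$$
t_j-t_j'=\frac{(\psi_{j0}-\psi_{j0}')-t_j'(\psi_{j1}-\psi_{j1}')}{\psi_{j1}},\tag{7}
$$

$$
u_j-u_j'=(Q_j-Q_j')(x,d_j')+(d_j-d_j')\gamma_j^\dagger,\tag{8}
$$

together with $\nu(d_j\ne d_j')\le|t_j-t_j'|/2$. They show that the differences in $\psi_{j0}$, $\psi_{j1}$ and $t_j$, and the $L_1(\nu)$ norm of $u_j-u_j'$, are all $O(\|Q_j-Q_j'\|)$. The transition densities are bounded, so $\|Q_{j-1}-Q_{j-1}'\|\le C\|Q_j-Q_j'\|$. Finally, $\|Q_K-Q_K'\|=|s-s'|$.

(c) Put $e_j=c_j-c_j'$. We prove by backward induction that

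$$
(Q_j-Q_j')(x,a)=\text{const}+ae_j+R_j(x,a),\qquad\|R_j\|\le\sqrt\varepsilon\,|e_j|.\tag{9}
$$

At $j=K$ this holds with $e_K=s-s'$ and $R_K=0$. Assume it holds at $j$. Applying $\Pi_j$ and (7) gives

$$
t_j-t_j'=e_j\{1+O(\sqrt\varepsilon)\}.\tag{10}
$$

Let $j\ge2$. By (6), (8), (9) and (10),

$$
u_j-u_j'=\text{const}+d_j'(t_j-t_j')+(d_j-d_j')(v+t_j+\omega_j^0)+\text{rem},\tag{11}
$$

where the remainder has $L_1(\nu)$ norm $O(\sqrt\varepsilon|e_j|)$. The two middle terms add up to $d_j(v+t_j+\omega_j^0)-d_j'(v+t_j'+\omega_j^0)$. Applying $\sigma_j$ and using (3), we obtain

$$
e_{j-1}=F_j(t_j)-F_j(t_j')+O(\sqrt\varepsilon|e_j|).
$$

By the hypothesis and (10), $|e_{j-1}|\ge(\lambda_j-C\sqrt\varepsilon)|e_j|$.

After its constant is removed, (11) has $L_1(\nu)$ norm $O(|e_j|)$. Thus

$$
R_{j-1}=\int(p_j-p_j^0)(u_j-u_j')\,d\nu
$$

is bounded by $C\varepsilon|e_j|$. For small $\varepsilon$ this is at most $\sqrt\varepsilon|e_{j-1}|$, which proves (9) at $j-1$. Multiplying the bounds on $|e_{j-1}|$ and using (10) at $j=1$ completes the proof. ∎

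Assumption (A.2) entered only through $(\psi_{j0},\psi_{j1})=\Pi_j\gamma_j^\dagger$. If the PATS is defined through this least squares projection when its blip model is misspecified, the lower bounds hold on the whole ball without (A.2).

## Appendix C - Proof of Theorem 2

We first bound how well any procedure can locate $s$. The argument uses the integral of the maximized likelihood (Shtarkov, 1987), in the manner of the almost-everywhere bounds of Rissanen (1984).

**Lemma 3.** *Let $\varepsilon\le1/2$. If a data-dependent set $D\subset[-\varepsilon,\varepsilon]$ always has Lebesgue measure at most $\ell$, then*

$$
\int_{-\varepsilon}^{\varepsilon}P_s^n(s\in D)\,ds\le2\ell\sqrt n .
$$

*Proof.* Include any random seed in the data, and let $L_s$ be their density. By Fubini's theorem, the left side is at most $\ell\int\sup_sL_s$. The score is $\sum_{i=1}^nA_{iK}\xi_{iK}$, so $\int|\partial_sL_s|\le\sqrt n$. Since $\sup_sL_s\le L_0+\int_{-\varepsilon}^{\varepsilon}|\partial_sL_s|\,ds$, we get $\int\sup_sL_s\le1+2\varepsilon\sqrt n\le2\sqrt n$. ∎

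**The trial.** Choose $\mu\in(0,\rho)$ and $\kappa_0\in(0,\kappa)$ with $\Lambda_0=\mu+\kappa_0>\Lambda$. Take $\tau=1$ and $0<b<\rho-\mu$. Choose an integer $N\ge2$ with

$$
\kappa_0\Lambda_0^{N-1}>2\Lambda^N,\tag{12}
$$

and put $h=b/(4\kappa_0\Lambda_0^{N-1})$. Call $j$ a *folding time* if $N$ divides $K-j$. We arrange that, on $[-b,b]$,

$$
F_j(t)=\begin{cases}\kappa_0\operatorname{dist}(t,2h\mathbb Z)&\text{at folding times},\\ \Lambda_0t&\text{otherwise}.\end{cases}
$$

At folding times, take $\mu_j=0$ and $k_j(v)=F_j'(-v)\in\{-\kappa_0,\kappa_0\}$, with either value at a kink. At other times, take $\mu_j=\mu$ and $k_j=\kappa_0$. Choose $\beta_{j-1}$ so that (4) vanishes at zero, and set $\beta_K=0$. By (4), this gives the required maps. All parameters are bounded independently of $K$, and $\int(\omega_j^0)^2d\nu=b\kappa_0^2$. The trial therefore satisfies (A.1) and (A.2) for a large enough $B$.

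Now take $P\in\mathcal U(\varepsilon)$ and $|s|\le\varepsilon$. We claim that $|t_j|<b$ for all $j$ when $\varepsilon$ is small. By Lemma 2(a), this holds at the folding time $K$. A fold sends any value in $[-b,b]$ to one of absolute value at most $\kappa_0h+O(\varepsilon)$. During the next $N-1$ steps, the absolute value stays below $b/4+O(\varepsilon)<b$, and then the next fold occurs. The claim follows by induction.

**Part (a).** The shift preserves (A.2), and preserves (A.1) when $B$ is large enough. The total variation coefficient is at most $b+\mu+\varepsilon\le\rho$, which gives (A.3).

For $|v|\le b$, we have $f_j=1/2+O(\varepsilon)$ and $|\omega_j|\le\kappa_0+O(\varepsilon)$. For $|v|>b$, the density is bounded and $|\omega_j|=O(\varepsilon)$. Since $\psi_{j1}=1+O(\varepsilon)$ and $\kappa_0<\kappa$, (A.4) follows.

**Part (b).** Put $s$ and $s'$ in the same *class* if, at every folding time $j\ge2$, the values $t_j$ and $t_j'$ lie in the same interval $[ih,(i+1)h)$, $i\in\mathbb Z$. Within a class, Lemma 2(c) applies with $\lambda_j=\kappa_0$ at folding times and $\lambda_j=\Lambda_0$ otherwise. By (12), for small $\varepsilon$ there is a constant $c>0$ such that

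$$
|t_1-t_1'|\ge c\,2^{K/N}\Lambda^K|s-s'|\tag{13}
$$

within each class. Every class thus has diameter at most $C2^{-K/N}\Lambda^{-K}$.

Set $\delta=h/8$. Given the data, let $D$ be the set of $s$ for which all estimated blips are within $\delta$ of the true ones. For $s,s'\in D$, the two true blips differ by at most $2\delta$ on $[-1,1]$. The numerator of (7) is their difference at $-t_j'$, and $\psi_{j1}\ge1/2$. Hence $|t_j-t_j'|\le4\delta<h$.

At each folding time, the values of $t_j$ on $D$ therefore meet at most two of the intervals. It follows that $D$ meets at most $2^{K/N+1}$ classes and has measure at most $C\Lambda^{-K}$. Lemma 3 proves (b).

**Part (c).** By Lemma 2(b), $t_1$ is Lipschitz and hence differentiable almost everywhere. There are finitely many classes, and each has at most countably many isolated points. At any other point of differentiability, (13) gives $|dt_1/ds|\ge c\Lambda^K$. The Fisher information per patient for $s$ is $P(A_K=1)\le1$. The Cramér–Rao bound is therefore at least $c^2\Lambda^{2K}$. ∎

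## Appendix D - Proofs for Scenario 1

For a measurable rule $d:[-1,1]\to\{0,1\}$, define

$$
M_d(t)=\frac12\int_{-1}^1\big|d(v)-1\{v>-t\}\big|\,dv .
$$

This function is $1/2$-Lipschitz. If $t$ is uniform on $[-1,1]$, then $\Pr(v>-t)=(1+v)/2$. Consequently

$$
\mathbb E M_d(t)\ge\frac12\int_{-1}^1\frac{1-|v|}2\,dv=\frac14,\tag{14}
$$

with equality for $d(v)=1\{v>0\}$.

### Proof of Proposition 3

Let $J$ be the chosen interval, of length $2^{1-m}$. The $m$-fold iterate of $t\mapsto1-2|t|$ maps $J$ affinely onto $[-1,1]$. Hence $t_{K-m}$ is uniform.

Condition on the covariates and treatments, and let $n_1$ patients be treated at time $K$. The normal laws under intercepts $\beta$ and $\beta'$ are within total variation distance $|\beta-\beta'|\sqrt{n_1/(2\pi)}$. Since $\mathbb E\sqrt{n_1}\le\sqrt{n/2}$, the unconditional distance is at most

$$
|\beta-\beta'|\sqrt{n/(4\pi)}.\tag{15}
$$

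(a) Suppose the data were generated at the midpoint of $J$, independently of $\beta_K$. By (14), the expected error would be at least $1/4$. The error lies in $[0,1]$, and the mean distance of $\beta_K$ from the midpoint is $2^{-m-1}$. Subtracting the mean of (15) gives the bound. The statement about $1\{v>0\}$ is the equality case of (14).

(b) Let $\Theta=\mathbb E u_1(X_1)$ be the mean outcome under the PATS at a given $\beta_K$. Applying (5) with the true blips and rules gives

$$
\Theta=\mathbb E Y+\sum_j\mathbb E\{(d_j-A_j)\gamma_j^\dagger\}
=\frac12\sum_j\beta_j+\frac14\sum_j(1+t_j^2).
$$

Here we used $\mathbb E\{(d_j-A_j)\gamma_j^\dagger\}=\mathbb E|V_j+t_j|/2=(1+t_j^2)/4$.

As $\beta_K$ ranges over $J$, the quantity $\beta_K/2+\sum_{j>K-m}t_j^2/4$ varies by at most

$$
2^{-m}+\sum_{l=0}^{m-1}2^{l-m}=1 .
$$

Its standard deviation is thus at most $1/2$.

The sign of a uniform variable on $[-1,1]$ is independent of its absolute value. It follows that $t_1$ is uniform and that $t_j=\iota_j(1-t_{j-1})/2$ for $2\le j\le K-m$, where the $\iota_j$ are fair signs, independent of each other and of $t_1$. By induction, for $l\ge1$ and $j+l\le K-m$,

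$$
\mathbb E(t_{j+l}^2\mid t_j)=\text{const}+4^{-l}(t_j^2-2t_j).
$$

These squares therefore have nonnegative covariances, and each has variance $4/45$. Hence

$$
\operatorname{sd}(\Theta)\ge\sqrt{(K-m)/180}-\tfrac12\ge\sqrt{(K-m)/720}.
$$

When $n\le4^m$, (15) is at most $\pi^{-1/2}$ on $J$. For any two points of $J$, the sum of the two mean squared errors is then at least $(1-\pi^{-1/2})(\Theta-\Theta')^2/2$. Averaging over two independent uniform points shows that the average mean squared error is at least $(1-\pi^{-1/2})\operatorname{Var}(\Theta)/2\ge\operatorname{Var}(\Theta)/5$. ∎

### Proof of Theorem 4

We choose $\lambda$ close to $2$ and then $\varepsilon$ small. The map $t\mapsto\lambda(1/2-|t|)$ sends $[-1,1]$ into $[-\lambda/2,\lambda/2]$. By Lemma 2(a), all $|t_j|<1$, and

$$
\big|t_{j-1}-(1-2|t_j|)\big|\le\zeta,\qquad\zeta=1-\lambda/2+C\varepsilon .
$$

We can ensure that

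$$
3\varepsilon+\zeta/2\le\eta/4,\qquad\lambda-C\sqrt\varepsilon\ge2e^{-\eta^2/16}.
$$

We may also assume $K\ge4/\eta$, by enlarging the constant in the theorem.

Let $\iota_j=1$ if $t_j\ge0$ and $\iota_j=-1$ otherwise. By Lemma 2(c), the set of $s$ with a given sign sequence has measure at most

$$
C\,2^{-K}e^{\eta^2K/16}.\tag{16}
$$

For any sign sequence, define $y_0=0$ and $y_j=\iota_j(1-y_{j-1})/2$. For the sequence generated by $s$, we have $|t_1-y_1|\le1/2$, and induction gives $|t_j-y_j|\le2^{-j}+\zeta$.

Fix the estimated rules and put $\bar M(\iota)=K^{-1}\sum_jM_{\hat d_j}(y_j)$. The law of $V_j$ has density within $3\varepsilon$ of one relative to the uniform law. Therefore

$$
\Big|\frac1K\sum_j\mathrm{Err}_j-\bar M(\iota)\Big|\le3\varepsilon+\frac\zeta2+\frac1{2K}.\tag{17}
$$

To count sign sequences, draw $\iota$ uniformly from $\{-1,1\}^K$. Then $y_j$ is uniform on the midpoints of $2^j$ equal subintervals of $[-1,1]$. By (14), $\mathbb E\bar M\ge1/4-1/(2K)$.

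Changing $\iota_i$ changes $y_j$ by at most $2^{1-(j-i)}$ for $j\ge i$, and so changes $\bar M$ by at most $2/K$. McDiarmid's (1989) inequality states that a function of independent variables with bounded differences $c_i$ deviates from its mean by at least $x$, in a given direction, with probability at most $\exp(-2x^2/\sum_ic_i^2)$. Hence at most $2^Ke^{-\eta^2K/8}$ sequences satisfy $\bar M\le\mathbb E\bar M-\eta/2$.

By (17), an average error of at most $1/4-\eta$ requires one of these sequences. By (16), the corresponding set of $s$ has measure at most $Ce^{-\eta^2K/16}$. Lemma 3 gives the first claim.

For the rule $1\{v>0\}$, equality in (14) gives $\mathbb E\bar M\le1/4+1/(2K)$. The same count applied to the upper tail gives the second claim. ∎

## Appendix E - Proof of Theorem 5

Call $\theta\in(0,2)$ *regular* if $q_\theta$ has a periodic orbit whose multiplier has absolute value below one. By the classical theorem of Fatou, the orbit of the critical point $0$ then converges to that periodic orbit. We use three published results.

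1. The regular parameters form an open and dense set (Graczyk and Świątek, 1997; Lyubich, 1997).
2. The non-regular parameters have positive Lebesgue measure (Jakobson, 1981).
3. Almost every non-regular parameter satisfies the Collet–Eckmann condition (Avila and Moreira, 2005):

$$
\liminf_{m\to\infty}\frac1m\log\big|(q_\theta^m)'\{q_\theta(0)\}\big|>0 .
$$

Let $\mathcal R$ be the set of regular parameters, and let $\mathcal E$ be the set of non-regular parameters satisfying this condition. These sets have the stated topological and measure properties.

Near the true intercepts, Lemma 1 gives $t_K=\beta_K$ and $t_{j-1}=\beta_{j-1}+2(1-t_j^2)$. The Fisher information matrix per patient for $(\beta_1,\dots,\beta_K)$ is $I/2$. Since $\psi_{10}=t_1$, the chain rule gives

$$
\mathcal V_K(\theta)=2\sum_{j=1}^K\Big(\frac{\partial t_1}{\partial\beta_j}\Big)^2
=2\sum_{j=1}^K\prod_{i=2}^j\{q_\theta'(2t_i)\}^2,\qquad 2t_i=q_\theta^{K+1-i}(0).\tag{18}
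$$

For $\theta\in\mathcal E$, the last term of (18) is $2[(q_\theta^{K-1})'\{q_\theta(0)\}]^2$, which grows exponentially. This proves (b).

For $\theta\in\mathcal R$, let $L$ be the period of the attracting orbit. After finitely many iterations, every product of $L$ consecutive derivatives along the critical orbit has absolute value at most some fixed number below one. All the derivatives are bounded by $4$. Hence every product of $l$ consecutive derivatives has absolute value at most $C\vartheta^l$, where $C$ and $\vartheta<1$ depend only on $\theta$. The sum (18) is bounded by a convergent geometric series, which proves (a). ∎
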